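# A generalised quasi-variational inequality without upper semicontinuity in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cubiotti and Yuan solved the generalised quasi-variational inequality on a closed convex set $X\subseteq\mathbf R^n$ for a lower semicontinuous, convex-valued constraint $\Gamma$ with closed fixed point set. Their operator has compact convex values and satisfies a closedness condition in each direction, and a compact set meets every value of $\Gamma$ and provides coercivity at the fixed points. We extend this theorem to Banach spaces, taking the directions in the closed linear span of $X-X$ and the values of $\Gamma$ closed or finite dimensional. With plain lower semicontinuity, the extension holds exactly when $X$ is locally compact. It holds on every closed convex $X$ under a stronger form of lower semicontinuity, which coincides with the usual one in $\mathbf R^n$. This covers Hausdorff lower semicontinuous constraints whose values have finite codimension and nonempty relative interior. The extension also holds when $\Gamma$ is a contraction with closed values, and it can fail for every Lipschitz constant greater than $1$.

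## 1. Introduction

Let $X$ be a nonempty closed convex subset of a real Banach space $E$, and let $\Gamma:X\to2^X$ and $\Phi:X\to2^{E^*}$ be multifunctions. A solution of the *generalised quasi-variational inequality* $\mathrm{GQVI}(X,\Gamma,\Phi)$ is a pair $(\widehat x,\widehat z)\in X\times E^*$ with

$$\widehat x\in\Gamma(\widehat x),\qquad \widehat z\in\Phi(\widehat x),\qquad \langle\widehat z,\widehat x-y\rangle\le0\quad\text{for all }y\in\Gamma(\widehat x).$$

Throughout the paper we write

$$H=\{x\in X:x\in\Gamma(x)\},\qquad \sigma(x,w)=\inf_{z\in\Phi(x)}\langle z,w\rangle .$$

The problem goes back to Chan and Pang [5]. Cubiotti and Yuan showed that in finite dimensions it can be solved without upper semicontinuity of either multifunction.

**Theorem 1.1** ([11, Theorem 1.3]). *Let $E=\mathbf R^n$ and let $K\subseteq X$ be nonempty and compact. Suppose that:*

- (i) *$\Phi$ has nonempty compact values, which are convex at the points of $H$;*
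- (ii) *$\{x\in X:\sigma(x,w)\le0\}$ is closed for every $w\in X-X$;*
- (iii) *$\Gamma$ is lower semicontinuous and convex-valued, and $H$ is closed;*
- (iv) *every value of $\Gamma$ meets $K$;*
- (v) *whenever $x\in H\setminus K$ and $z\in\Phi(x)$, some $y\in\Gamma(x)\cap K$ satisfies $\langle z,x-y\rangle\ge0$.*

*Then $\mathrm{GQVI}(X,\Gamma,\Phi)$ has a solution.*

For later finite dimensional work, see [4, 6]. In infinite dimensions the closest results are of two kinds. Castellani and Giuli [2, 3] treat lower semicontinuous constraints with relatively compact range. Cubiotti and Yen [10] and Cubiotti [7, 8] allow noncompact constraints, but they take $\Gamma$ Hausdorff lower semicontinuous and require every value to have interior points in the affine hull of $X$. See also [9], and [13] for theorems that do not assume Hausdorff lower semicontinuity. Neither a compact range nor interior points are required in Theorem 1.1, so neither kind of result reduces to it in $\mathbf R^n$. This suggests the following question.

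**Problem.** For which domains, and for which constraints, is Theorem 1.1 true in a Banach space?

Our first answer uses the following notion. We call $\Gamma$ *tightly lower semicontinuous* if each point of $X\times X$ has a neighbourhood $W$ for which there is a compact set $C\subseteq E$ such that

$$d\bigl(y,\ \Gamma(x_k)\cap\operatorname{co}(\{y\}\cup C)\bigr)\to0$$

whenever $(x,y)\in W$, $y\in\Gamma(x)$ and $x_k\to x$ in $X$. In $\mathbf R^n$ this is just lower semicontinuity. We denote by $V$ the closed linear span of $X-X$, and by $\operatorname{ri}S$ the interior of a set $S$ in its affine hull $\operatorname{aff}S$.

**Theorem 1.2.** *Let $E$ be a Banach space and let $K\subseteq X$ be nonempty and compact. Suppose that:*

- (i) *$\Phi(x)$ is nonempty, convex and weak\* compact for every $x\in H$;*
- (ii) *one of the following holds:*
  - (ii)₁ *$\{x\in H:\sigma(x,w)\le0\}$ is closed for every $w\in V$;*
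  - (ii)₂ *$\{x\in H:\sigma(x,x-y)\le0\}$ is closed for every $y\in X$, and $\Gamma(x)$ meets $\operatorname{ri}X$ for every $x\in H$;*
- (iii) *$\Gamma$ is tightly lower semicontinuous, each of its values is convex and either closed or finite dimensional, and $H$ is closed;*
- (iv) *every value of $\Gamma$ meets $K$;*
- (v) *whenever $x\in H\setminus K$ and $z\in\Phi(x)$, some $y\in\Gamma(x)\cap K$ satisfies $\langle z,x-y\rangle\ge0$.*

*Then $\mathrm{GQVI}(X,\Gamma,\Phi)$ has a solution with $\widehat x\in\overline{\operatorname{co}}\,K$.*

If the linear span of $X-X$ is closed, then by homogeneity it is enough to check (ii)₁ for $w\in X-X$. This is the case when $E=\mathbf R^n$, when $\operatorname{ri}X\ne\emptyset$, and when $X$ is a generating cone. Hence Theorem 1.2 contains Theorem 1.1.

The next result gives concrete hypotheses on $\Gamma$. The first three imply tight lower semicontinuity, while the fourth needs a different proof.

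**Theorem 1.3.** *Theorem 1.2 remains true if tight lower semicontinuity is replaced in* (iii) *by any one of the following conditions.*

- (a) *$\Gamma$ is lower semicontinuous, and either $X$ is locally compact or $\Gamma(X)$ is relatively compact.*
- (b) *$\Gamma$ is Hausdorff lower semicontinuous and, for every $x$, $\operatorname{ri}\Gamma(x)\neq\emptyset$ and $\operatorname{aff}\Gamma(x)$ has finite codimension in $\operatorname{aff}X$.*
- (c) *$\Gamma(x)=\{y\in X:g(x,y)\le0,\ f(x,y)=0\}$, where $g:X\times X\to\mathbf R$ is upper semicontinuous in $x$ and convex in $y$, $f:X\times X\to\mathbf R^m$ is continuous in $x$ and affine in $y$, and $0$ is interior to $\{f(x,y):y\in X,\ g(x,y)<0\}$ for every $x$.*
- (d) *$\Gamma$ has closed values and is $\theta$-Lipschitz for the Hausdorff distance, with $\theta<1$.*

Case (b) replaces the interior points of [7, 8, 10] by finite codimension, which may vary with $x$. Cases (c) and (d) need neither a compact range nor relative interior points, so they apply, for example, on the positive cone of $L^p$.

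To describe the limits of these results, call $(K,\Gamma,\Phi)$ a *counterexample on $X$* if $\Phi$ is constant and single-valued, the hypotheses of Theorem 1.2 hold with plain instead of tight lower semicontinuity, and $\mathrm{GQVI}(X,\Gamma,\Phi)$ has no solution.

**Theorem 1.4.**

1. *If $X$ is not locally compact, there is a counterexample on $X$ in which $K$ is a point, $\Gamma$ is Hausdorff continuous, and its values are segments.*
2. *Let $E$ be separable, and let $S\subseteq E$ be a nonempty bounded closed convex set such that $\operatorname{ri}S=\emptyset$ or $\operatorname{aff}S$ has infinite codimension. There is a counterexample on $E$ in which $\Gamma$ is Hausdorff lower semicontinuous, equals $S$ at one point, and has values with nonempty interior at all other points.*
3. *There is a counterexample on $\ell^2$ in which $\Gamma$ has closed graph and every value contains a ball of radius $1/2$.*
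4. *For every $\theta>1$ there is a counterexample on $\ell^2$ in which $\Gamma$ is $\theta$-Lipschitz and has compact values.*

By Theorems 1.3(a) and 1.4(1), plain lower semicontinuity suffices for all data on $X$ if and only if $X$ is locally compact. Parts (2) and (3) show that neither requirement in (b) can be dropped. Part (4) shows that the bound $1$ in (d) cannot be raised.

## 2. Preliminaries

The closed unit ball of $E$ is denoted by $B$. We put $B_V=B\cap V$ and $L=X+V$, so that $L$ is the closed affine hull of $X$. A closed set with nonempty relative interior has closed affine hull. In particular, $\operatorname{ri}X$ is open in $L$.

A multifunction $T$ on a metric space is *lower semicontinuous* if $d(y,T(x_k))\to0$ whenever $y\in T(x)$ and $x_k\to x$. It is *Hausdorff lower semicontinuous* if, for all $x$ and $\varepsilon>0$, the inclusion $T(x)\subseteq T(x')+\varepsilon B$ holds for $x'$ near $x$.

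We use Schauder's fixed point theorem, Dugundji's extension theorem, the compactness of the closed convex hull of a compact set, and the following facts.

- (F1) A lower semicontinuous multifunction from a metric space to a Banach space, with nonempty closed convex values, has a continuous selection through any given point of its graph. If the Banach space is separable, there is a sequence of continuous selections whose values at each point are dense in the value of the multifunction (Michael [15, Theorem 3.2″ and Lemma 5.2]).
- (F2) Let $\Phi(x)$ be nonempty, convex and weak\* compact, and let $S\subseteq E$ be convex. If for each $z\in\Phi(x)$ some $y\in S$ satisfies $\langle z,x-y\rangle>0$, then $\sigma(x,x-y)>0$ for some $y\in S$. This follows from the minimax theorem [18].
- (F3) If $S$ is convex, $Q$ is nonempty and bounded, and $A+Q\subseteq S+Q$, then $A\subseteq\overline S$. This is Rådström's cancellation law, and follows by comparing support functions.

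**Proposition 2.1.** *Let each value of $\Gamma$ be nonempty, convex, and closed or finite dimensional. Then each of the conditions* (a), (b), (c) *of Theorem 1.3 implies that $\Gamma$ is tightly lower semicontinuous.*

PROOF: Fix $(x_0,y_0)\in X\times X$. In case (a), take for $C$ a compact neighbourhood of $y_0$ in $X$, or the closure of $\Gamma(X)$.

In case (b), choose $p\in\operatorname{ri}\Gamma(x_0)$. The subspace $V_0=\operatorname{aff}\Gamma(x_0)-p$ is closed, and $V=V_0\oplus Z$ with $Z$ finite dimensional. The associated projections are continuous. Hence, with $C=p+(Z\cap B)$, there is $\delta>0$ such that $3\delta B_V\subseteq\Gamma(x_0)-C$. For $x$ in an open neighbourhood $U$ of $x_0$ we then have $3\delta B_V\subseteq\Gamma(x)-C+\delta B_V$, and (F3) gives $2\delta B_V\subseteq\overline{\Gamma(x)-C}$. Either the convex set $\Gamma(x)-C$ is closed, or $V$ is finite dimensional. In both cases

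$$\delta B_V\subseteq\Gamma(x)-C\qquad(x\in U).\tag{2.1}$$

Let $x\in U$, $y\in\Gamma(x)$ and $x_k\to x$. Choose $y_k\in\Gamma(x_k)$ with $y_k\to y$, and put $\varepsilon_k=\|y-y_k\|/\delta+1/k$. For large $k$, (2.1) gives $c_k\in C$ such that

$$u_k:=c_k+\frac{1-\varepsilon_k}{\varepsilon_k}(y-y_k)\in\Gamma(x_k).$$

The point $(1-\varepsilon_k)y_k+\varepsilon_ku_k=(1-\varepsilon_k)y+\varepsilon_kc_k$ lies in $\Gamma(x_k)\cap\operatorname{co}(\{y\}\cup C)$ and tends to $y$.

In case (c), choose $p_0,\dots,p_m\in X$ with $g(x_0,p_i)<0$ such that $0$ is interior to the simplex with vertices $f(x_0,p_i)$. Put $C=\operatorname{co}\{p_0,\dots,p_m\}$. There are $\delta>0$ and an open neighbourhood $U$ of $x_0$ such that, for $x\in U$, we have $g(x,\cdot)\le-\delta$ on $C$ and $f(x,C)$ contains the closed $\delta$-ball about $0$. Given $x\in U$, $y\in\Gamma(x)$ and $x_k\to x$, the numbers

$$\varepsilon_k=\bigl(\|f(x_k,y)\|+g(x_k,y)^+\bigr)/\delta+1/k$$

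tend to $0$. For large $k$, choose $c_k\in C$ with $\varepsilon_kf(x_k,c_k)=-(1-\varepsilon_k)f(x_k,y)$. Then $(1-\varepsilon_k)y+\varepsilon_kc_k$ lies in $\Gamma(x_k)$ and tends to $y$. ∎

Inclusion (2.1) is a locally uniform version of the compactly epi-Lipschitzian property. For a single closed convex set, the equivalence of that property with finite codimension and nonempty relative interior is due to Borwein, Lucet and Mordukhovich [1].

The next statement takes the place of the truncation by balls in [11, Proposition 2.1].

**Proposition 2.2.** *Let $\Gamma$ be tightly lower semicontinuous, let $A\subseteq X$ be nonempty and compact, and put $\Omega_r=\{y\in E:d(y,A)<r\}$. There is a compact convex set $M\supseteq A$ such that, for all small $r>0$, the multifunction $x\mapsto\Gamma(x)\cap M\cap\Omega_r$ is lower semicontinuous on $X\cap\overline{\Omega_r}$.*

PROOF: Cover $A\times A$ by finitely many open sets $W_i$ as in the definition, with corresponding compact sets $C_i$. Put $M=\overline{\operatorname{co}}(A\cup\bigcup_iC_i)$. For small $r$, the sets $W_i$ cover $(X\cap\overline{\Omega_r})^2$. The conclusion follows because $\Omega_r$ is open and $\operatorname{co}(\{y\}\cup C_i)\subseteq M$ for $y\in M$. ∎

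We also need a variant of the Banach–Steinhaus argument.

**Proposition 2.3.** *Let $P$ be a metric space, and let $O$ be a convex open subset of a closed affine subspace of $E$. Let $\varphi:P\times O\to\mathbf R$ be concave and continuous in its second variable, and let $\{x:\varphi(x,y)>0\}$ be open for every $y\in O$. Then $\{\varphi>0\}$ is open in $P\times O$.*

PROOF: Let $\varphi(x,y)>0$ and $(x_k,y_k)\to(x,y)$. The nonempty open set $O'=\{u\in O:\varphi(x,u)>0\}$ is the union of the relatively closed sets

$$A_j=\{u\in O':\varphi(x_k,u)\ge0\text{ for all }k\ge j\}.$$

By Baire's theorem, some $A_j$ has an interior point $u$. Fix $s\in(0,1)$ so small that $y'=(y-su)/(1-s)\in O'$. For large $k$, the point $u_k=u+(y_k-y)/s$ lies in $A_j$ and $\varphi(x_k,y')>0$. Since $y_k=(1-s)y'+su_k$, concavity gives $\varphi(x_k,y_k)>0$. ∎

The averaging of selections in the next proof is Michael's [15, Section 5].

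**Proposition 2.4.** *Let $D\subseteq L$ be nonempty, compact and convex, and let $G:D\to2^D$ be lower semicontinuous with nonempty values. Suppose that each value has the form $S\cap O$, where $S$ is convex and either closed or finite dimensional, and $O$ is convex and open in $L$. Then $G$ has a fixed point.*

PROOF: The set $D$ lies in a separable closed subspace. By (F1), there are continuous selections $g_1,g_2,\dots$ of $\overline G$ whose values are dense in each $\overline{G(x)}$. The map $g=\sum_i2^{-i}g_i$ is a continuous selection of $\overline G$. By Schauder's theorem, it is enough to show that $g(x)\in G(x)=S\cap O$ for every $x$.

If $S$ is closed, then $g(x)\in S$. Some $g_i(x)$ belongs to $O$, and $g(x)=2^{-i}g_i(x)+(1-2^{-i})q$ with $q\in\overline O$. Hence $g(x)\in O$.

If $S$ is finite dimensional, consider a linear functional which attains its maximum over $\overline{G(x)}$ at $g(x)$. It attains this maximum at every $g_i(x)$, so it is constant on $G(x)$. Therefore $g(x)\in\operatorname{ri}\overline{G(x)}\subseteq G(x)$. ∎

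Ricceri [17] proved that the fixed point set of a contraction with closed convex values is a retract. We need a retraction satisfying an estimate in which $\Gamma$ is evaluated at the image point. We obtain it by applying Nadler's iteration [16] in several short stages.

**Proposition 2.5.** *Let $\Gamma$ have nonempty closed convex values and be $\theta$-Lipschitz, with $\theta<1$. There are a continuous map $\pi:X\to H$ and a constant $\kappa$ such that*

$$\|\pi(p)-p\|\le\kappa\,d\bigl(p,\Gamma(\pi(p))\bigr)\qquad(p\in X).\tag{2.2}$$

PROOF: We begin with a consequence of (F1). Let $T:X\to2^X$ be lower semicontinuous with nonempty closed convex values. Let $u:X\to X$ and $\delta:X\to[0,\infty)$ be continuous, with $d(u(p),T(p))\le\beta\delta(p)$ for a constant $\beta<1$. Then $T$ has a continuous selection $u'$ with $\|u'-u\|\le\delta$. Indeed, on $\{\delta>0\}$ we select from the closure of $\{y\in T(p):\|y-u(p)\|<\delta(p)\}$, and on $\{\delta=0\}$ we put $u'=u$.

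Fix $q\in(\theta,1)$. For $\mu\in[0,1]$, put $T_\mu(p,x)=(1-\mu)p+\mu\Gamma(x)$. Suppose that $u$ and $\delta$ are continuous and

$$d\bigl(u(p),T_\mu(p,u(p))\bigr)\le\delta(p)/2 .$$

Since $T_\mu$ is $\theta$-Lipschitz in $x$, repeated selection gives continuous maps $u_0=u,u_1,\dots$ with $u_{i+1}(p)\in T_\mu(p,u_i(p))$ and $\|u_{i+1}-u_i\|\le q^i\delta$. They converge locally uniformly to a map $u_\infty$ satisfying

$$u_\infty(p)\in T_\mu(p,u_\infty(p)),\qquad\|u_\infty-u\|\le\delta/(1-q).\tag{2.3}$$

Choose an integer $N\ge4/(1-q)$. We construct continuous maps $x_0,\dots,x_N$ with $x_j(p)\in T_{j/N}(p,x_j(p))$, starting from $x_0(p)=p$. Write $d_j(p)=d(p,\Gamma(x_j(p)))$, which is a continuous function of $p$. For $j<N$ and $w\in\Gamma(x_j(p))$, convexity gives

$$x_j(p)+(w-p)/N\in T_{(j+1)/N}(p,x_j(p)).$$

We may therefore apply (2.3) with $\mu=(j+1)/N$, $u=x_j$ and $\delta=2d_j/N$. This produces $x_{j+1}$ with $\|x_{j+1}-x_j\|\le d_j/2$.

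The Lipschitz condition now gives $d_{j+1}\ge d_j/2$, and so $d_j\le2^{N-j}d_N$. Consequently

$$\|x_N(p)-p\|\le\tfrac12\sum_{j<N}d_j(p)\le2^Nd_N(p).$$

Since $T_1(p,x)=\Gamma(x)$, we can take $\pi=x_N$. ∎

The last proposition is used for the counterexamples. The idea of a path without cluster points comes from Klee [14].

**Proposition 2.6.** *Let $S\subseteq E$ be bounded and convex, with $0\in S$. Let $Q\subseteq B$ be convex, and let $S\cup Q$ be separable. Suppose there is $c>0$ such that, for every finite dimensional subspace $Z$ and every $R>0$, some $v\in Q$ satisfies $d(v,Z-RS)\ge c$. Then for each $b\in E$ there is a continuous map $h:E\to\operatorname{co}(\{b\}\cup Q)$ such that $h(0)=b$ and*

$$(h(x)+S)\cap\mathbf Rx=\emptyset\qquad(x\ne0).$$

PROOF: Note that $c\le1$. Let $(a_k)$ be dense in the closed linear span $E_0$ of $S\cup Q$. Starting from $Z_0=\{0\}$, choose $v_k\in Q$ with $d(v_k,Z_{k-1}-kS)\ge c$, and let $Z_k$ be spanned by $Z_{k-1}$, $v_k$ and $a_k$. Define $v:[1,\infty)\to Q$ by $v(k+s)=(1-s)v_k+sv_{k+1}$ for $0\le s\le1$. Then

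$$d\bigl(v(k+s),\,Z_{k-1}-(ck/4)S\bigr)\ge c^2/4.\tag{2.4}$$

For $s\le c/4$, this holds because $\|v(k+s)-v_k\|\le c/2$. For $s\ge c/4$, the set in (2.4) lies in $Z_k-s(k+1)S$, whose distance from $v(k+s)$ is at least $sc$.

Since $d(a,Z_k)\to0$ for every $a\in E_0$, (2.4) has the following consequence.

$(*)$ If $t_j\to\infty$ and $u_j\in RS$ for a fixed $R>0$, then $v(t_j)+u_j$ does not converge.

Put $\varepsilon(x)=\min\{1,\|x\|\}$ and $h_t(x)=(1-\varepsilon(x))b+\varepsilon(x)v(t)$. We claim that each $x\ne0$ has a neighbourhood $U_x$ and a number $t_x\geq 1$ such that $h_t(x')+S$ misses $\mathbf Rx'$ for all $x'\in U_x$ and $t\ge t_x$.

Otherwise $\lambda_jx_j=h_{t_j}(x_j)+s_j$ for some $x_j\to x$, $t_j\to\infty$ and $s_j\in S$. The right-hand sides are bounded, so we may assume that $(\lambda_j)$ converges. Then $v(t_j)+s_j/\varepsilon(x_j)$ converges, which contradicts $(*)$.

Average the numbers $t_x$ by a locally finite partition of unity on $E\setminus\{0\}$ subordinate to the sets $U_x$. This gives a continuous function $\tau$ such that every $x'\neq0$ lies in some $U_x$ with $\tau(x')\ge t_x$. Put $h(x)=h_{\tau(x)}(x)$ for $x\ne0$, and $h(0)=b$. This map is continuous at $0$ because $v$ is bounded. ∎

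## 3. Results

The two existence proofs start in the same way. Assume (i), (ii) and (v) of Theorem 1.2, and let $\Gamma$ have convex values. Put $K_0=\overline{\operatorname{co}}\,K$. Let $Y=L$ if (ii)₁ holds, and $Y=\operatorname{ri}X$ otherwise. Define

$$F(x)=\{y\in Y:\sigma(x,x-y)>0\}\qquad(x\in H).$$

Each $\Phi(x)$ with $x\in H$ is norm bounded, so $\sigma(x,\cdot)$ is concave and continuous. We shall use three properties of $F$.

**(P1)** *The values of $F$ are convex, $x\notin F(x)$, and the graph of $F$ is open in $H\times L$.*

For the last assertion, apply Proposition 2.3 to $\sigma(x,w)$ on $H\times V$, or to $\sigma(x,x-y)$ on $H\times\operatorname{ri}X$.

**(P2)** *If $x\in H$ is not the first component of a solution, then $\Gamma(x)\cap F(x)\ne\emptyset$.*

Indeed, (F2) gives $y\in\Gamma(x)$ with $\sigma(x,x-y)>0$. It remains to move $y$ slightly towards a point of $\Gamma(x)\cap Y$.

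**(P3)** *If $x\in H$, $a\in F(x)$ and $0<s<1$, there is $k\in\Gamma(x)\cap K_0$ with $(1-s)k+sa\in F(x)$.*

For each $z\in\Phi(x)$ there is $k\in\Gamma(x)\cap K$ with $\langle z,x-k\rangle\ge0$: use (v), or take $k=x$ if $x\in K$. Hence (F2) applies to the convex set $(1-s)(\Gamma(x)\cap K_0)+sa$, which lies in $Y$.

PROOF OF THEOREM 1.2: Suppose that no solution has $\widehat x\in K_0$. For $x\in H\cap K_0$, choose $y\in\Gamma(x)\cap F(x)$ by (P2). Tight lower semicontinuity and (P1) give a compact set $C$ such that $\Gamma(x')\cap F(x')$ meets $\operatorname{co}(\{y\}\cup C)$ for all $x'\in H$ in a neighbourhood of $x$.

Finitely many of these neighbourhoods, together with $X\setminus H$, cover $K_0$. Hence there are $\rho>0$ and a compact convex set $A$, with $K_0\subseteq A\subseteq X$, such that

$$\Gamma(x)\cap F(x)\cap A\ne\emptyset\qquad\text{if }x\in H\text{ and }d(x,K_0)\le2\rho .$$

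Choose $s\in(0,1)$ with $s\operatorname{diam}A\le\rho$, and put $K_1=(1-s)K_0+sA$. This compact convex subset of $X$ contains $K_0$ and lies within distance $\rho$ of it. By (P3) and the convexity of $\Gamma(x)$,

$$\Gamma(x)\cap F(x)\cap K_1\ne\emptyset\qquad\text{if }x\in H\text{ and }d(x,K_0)\le2\rho .\tag{3.1}$$

Apply Proposition 2.2 to $K_1$, with $r\le\rho$. The set $D=X\cap M\cap\overline{\Omega_r}$ is compact and convex, contains $K_1$, and lies within distance $2\rho$ of $K_0$. The multifunction $\Gamma_0(x)=\Gamma(x)\cap M\cap\Omega_r$ is lower semicontinuous from $D$ to $D$. As in [11], define

$$G(x)=\begin{cases}\Gamma_0(x)\cap F(x)&\text{if }x\in D\cap H,\\ \Gamma_0(x)&\text{if }x\in D\setminus H.\end{cases}$$

The values of $G$ are nonempty by (3.1) and (iv). They have the form required in Proposition 2.4, with $S=\Gamma(x)\cap M$.

Since $H$ is closed, $G$ is lower semicontinuous at the points of $D\setminus H$. Let $x\in D\cap H$, $y\in G(x)$ and $x_k\to x$ in $D$. Choose $y_k\in\Gamma_0(x_k)$ with $y_k\to y$. By (P1), $y_k\in F(x_k)$ whenever $k$ is large and $x_k\in H$. Thus $y_k\in G(x_k)$ for large $k$, and $G$ is lower semicontinuous.

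By Proposition 2.4, $G$ has a fixed point $x$. Then $x\in H$ and $x\in F(x)$, contrary to (P1). ∎

Cases (a), (b) and (c) of Theorem 1.3 now follow from Proposition 2.1. Case (d) is contained in the next result, which does not assume (iv).

**Theorem 3.1.** *Let $\Gamma:X\to2^X$ have nonempty closed convex values and be $\theta$-Lipschitz, with $\theta<1$. Let $K\subseteq X$ be nonempty and compact, and assume* (i), (ii) *and* (v) *of Theorem 1.2. Then $\mathrm{GQVI}(X,\Gamma,\Phi)$ has a solution with $\widehat x\in\overline{\operatorname{co}}\,K$.*

PROOF: Suppose not. The set $H$ is closed; put $H_0=H\cap K_0$. For each $x\in H_0$, (P2) and (F1) give a continuous selection of $\Gamma$ whose value at $x$ lies in $F(x)$. By (P1), it is also a selection of $F$ at the points of $H$ near $x$. A partition of unity yields a continuous map $a:H_0\to X$ with $a(x)\in\Gamma(x)\cap F(x)$.

By Dugundji's theorem, extend $a$ to a continuous map from $H$ into the compact convex set $A=\overline{\operatorname{co}}(K\cup a(H_0))$. If $H_0$ is empty, take $a$ constant. By (P1) and the compactness of $K_0$, there is $\rho>0$ such that $a(x)\in F(x)$ on the closed set

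$$H_\rho=\{x\in H:d(x,K_0)\le\rho\}.$$

Let $\pi$ and $\kappa$ be as in Proposition 2.5. Fix $s\in(0,1)$ and put $t=s/(2-s)$. For $p\in A$ and $x=\pi(p)$, let $T(p)$ be the set of those $k\in K_0$ for which

$$d(k,\Gamma(x))<s^2\qquad\text{and, if }x\in H_\rho,\qquad(1-t)k+ta(x)\in F(x).\tag{3.2}$$

The set $T(p)$ is convex. It is nonempty by (P3) if $x\in H_\rho$. It is also nonempty otherwise, since (i) and (v) imply that $\Gamma(x)$ meets $K$ for every $x\in H$. By (P1) and the closedness of $H_\rho$, the set $\{p\in A:k\in T(p)\}$ is open in $A$ for each $k$.

A partition of unity therefore gives a continuous selection $g$ of $T$. Apply Schauder's theorem to the self-map $p\mapsto(1-s)g(p)+sa(\pi(p))$ of $A$. We obtain

$$p_s=(1-s)k_s+sa(x_s),\qquad k_s\in T(p_s),\qquad x_s=\pi(p_s).$$

The function $\psi(x)=d(a(x),\Gamma(x))$ is continuous on $H$, vanishes on $H_0$, and is bounded on the compact set $\pi(A)$. By (2.2), (3.2) and convexity,

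$$\|x_s-p_s\|\le\kappa\,d(p_s,\Gamma(x_s))\le\kappa\bigl(s^2+s\,\psi(x_s)\bigr).\tag{3.3}$$

Let $s\to0$ along a sequence for which $p_s$ converges. Its limit $p^*$ lies in $K_0$. By (3.3), $x_s\to p^*$, so $p^*\in H_0$ and $\psi(x_s)\to0$. A second use of (3.3) shows that the vectors $u_s=2(x_s-p_s)/s\in V$ tend to $0$.

For small $s$ in the sequence we have $x_s\in H_\rho$. Also $a(x_s)+u_s\in F(x_s)$, by (P1) applied at $(p^*,a(p^*))$. Finally,

$$x_s=\Bigl(1-\frac s2\Bigr)\bigl((1-t)k_s+ta(x_s)\bigr)+\frac s2\bigl(a(x_s)+u_s\bigr).$$

Together with (3.2), this gives $x_s\in F(x_s)$, contrary to (P1). ∎

PROOF OF THEOREM 1.4: In each construction $H$ will be a closed subset of $K$ and $\Phi$ will be constant and single-valued. Thus (i), (ii)₁ and (v) hold automatically.

(1) We may assume that $0\in X$. Since $X\cap RB\subseteq R(X\cap B)$ for $R\ge1$, the set $X\cap B$ is not compact. It therefore contains a sequence whose terms are at mutual distance at least $3c$, for some $c>0$. Let $Q$ be the convex hull of this sequence. Its terms cannot all lie within distance $c$ of a finite dimensional subspace, because that subspace would then contain a bounded $c$-separated sequence.

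Apply Proposition 2.6 with $S=\{0\}$ and some $b\in X\setminus\{0\}$. Put $\Gamma(x)=[0,h(x)]\subseteq X$ and $K=\{0\}$. Then $\Gamma$ is Hausdorff continuous and $H=\{0\}$. If $\Phi\equiv\{z\}$ with $\langle z,b\rangle<0$, the inequality fails at $x=0$ for $y=b$.

(2) We may assume that $0\notin S$. Fix $b\in S$ and put $S_0=S-b$. We first check the hypothesis of Proposition 2.6 for $S_0$, with $Q=B$ and $c=1/2$.

If it fails, then $B\subseteq Z-RS_0+\frac12B$ for some finite dimensional $Z$ and some $R>0$. Since $S_0$ is bounded, $Z$ can be replaced here by a compact convex set $C\subseteq Z$. By (F3),

$$\tfrac12B\subseteq C-RS_0.\tag{3.4}$$

Hence $V_0=\operatorname{span}S_0$ has finite codimension. Choose a polytope $P\subseteq S_0$, containing $0$, whose span contains $Z\cap V_0$. Take $p\in\operatorname{ri}P$ and $\delta>0$ with $p-\delta(C\cap V_0)\subseteq P$. By (3.4), each $w\in V_0\cap\frac12B$ can be written as $Ru-c'$ with $u\in S_0$ and $c'\in C\cap V_0$. Then

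$$p+\delta w=\delta Ru+(p-\delta c')\in(1+\delta R)S_0 .$$

Thus $\operatorname{ri}S\ne\emptyset$ as well, contrary to the assumption on $S$.

Let $h$ be given by Proposition 2.6. The sets $\Delta(x)=\operatorname{co}(\{0\}\cup(h(x)+S_0))$ are closed, since $S_0$ is closed and bounded. They depend continuously on $x$ in the Hausdorff distance, and $x\notin\Delta(x)$ for $x\ne0$. Define $\Gamma(0)=S$ and

$$\Gamma(x)=\bigl\{y\in E:d(y,\Delta(x))\le\tfrac12d(x,\Delta(x))\bigr\}\qquad(x\ne0).$$

Away from $0$, this multifunction is Hausdorff continuous and has closed convex values with nonempty interior. It is Hausdorff lower semicontinuous at $0$ because $S\subseteq\Gamma(x)+\|h(x)-b\|B$. Every value meets $K=\{0,b\}$, and $H=\emptyset$. So there is no solution, even for $\Phi\equiv\{0\}$.

(3) Let $(e_i)$ be the standard basis of $\ell^2$, and put $e(k+s)=(1-s)e_k+se_{k+1}$ for $0\le s\le1$. For $x\ne0$, choose an integer $t_x>1/\|x\|$ with $\sup_{i\ge t_x}|x_i|<\|x\|^2$. Both inequalities persist near $x$. A partition of unity gives a continuous function $\tau\ge1$ on $\ell^2\setminus\{0\}$ such that

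$$\tau(x)>1/\|x\|,\qquad|\langle x,e(\tau(x))\rangle|<\|x\|^2 .$$

Let $n(x)$ be the unit vector in the direction of $x+e(\tau(x))$. Then $n$ is continuous, $\langle n(x),x\rangle>0$, and $n(x)\to0$ weakly as $x\to0$. Define

$$\Gamma(0)=B,\qquad\Gamma(x)=\{y\in B:\langle n(x),y\rangle\le0\}\quad(x\ne0).$$

The graph is closed. Each value contains $0$ and a ball of radius $1/2$. If $y\in\Gamma(x)$ and $0\ne x_k\to x$, then $y-\langle n(x_k),y\rangle^+n(x_k)$ lies in $\Gamma(x_k)$ and tends to $y$. So $\Gamma$ is lower semicontinuous. We have $H=\{0\}$. With $K=\{0\}$ and $\Phi\equiv\{e_1\}$, there is no solution.

(4) We use a shift, as in Kakutani's fixed point free map [12]. Put $t_0=1-1/\theta$ and

$$h(x)=\theta\,\bigl(0,(t_0-x_1)^+,x_2,x_3,\dots\bigr),\qquad\Gamma(x)=[e_1,h(x)].$$

Both $h$ and $\Gamma$ are $\theta$-Lipschitz. Suppose that $x=\lambda e_1+(1-\lambda)h(x)$ with $\lambda\in[0,1]$, and put $\beta=(1-\lambda)\theta$. Then

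$$x_1=\lambda,\qquad x_2=\beta(t_0-\lambda)^+,\qquad x_{i+1}=\beta x_i\quad(i\ge2).$$

If $\lambda<t_0$, then $\beta>1$ and $x_2>0$, which is impossible in $\ell^2$. It follows that $H=\{\lambda e_1:t_0\le\lambda\le1\}$, and that $\Gamma(x)=[0,e_1]$ on $H$. Take $K=H$ and $\Phi\equiv\{e_1\}$. Every value of $\Gamma$ contains $e_1\in K$, and at every $x\in H$ the inequality fails for $y=0$. ∎

**Remark 3.2.** (i) Here is a simple instance of Theorem 1.2, modelled on the example in [11, Remark 3.2]. Let $X$ be the positive cone of $\ell^2$, let $K=[0,e_1]$, and let $\Phi(x)=\{x+\varphi(x)e_1\}$ with $\varphi:X\to\mathbf R$ continuous. Put

$$\Gamma(x)=\begin{cases}\{y\in X:y_1\le1\}&\text{if }x_1\ne1/2,\\ \{y\in X:y_1=1/2\}&\text{if }x_1=1/2.\end{cases}$$

Each set $\{x:y\in\Gamma(x)\}$ is open in $X$, so $\Gamma$ is tightly lower semicontinuous. The set $H=\{x\in X:x_1\le1\}$ is closed, and (v) holds with $y=x_1e_1$. Yet the graph of $\Gamma$ is not closed, and no value is relatively compact or has a relative interior point.

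(ii) We have not decided whether Theorem 1.3(d) holds for $\theta=1$. In Theorem 3.1, where (iv) is not assumed, the strict inequality is necessary, as $\Gamma(x)=\{x+1\}$ on $\mathbf R$ shows.
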